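# THE WORST CASE OF A TREE GROWING ALGORITHM FOR EQUILIBRIUM SINGLE COMMODITY TRADE FLOWS

Claude

*Autonomous unpublished manuscript*

Glassey's tree growing algorithm for linear spatial price equilibrium is finite because, as long as its coalitions stay in internal equilibrium, it never repeats a partition of the $N$ regions. We show that this count is nearly attained. The longest such run has $(\Theta(N/\ln N))^N$ cycles, within a factor $(12+o(1))^N$ of the number of all partitions, even when transportation costs are distances in the plane. On the same planar systems, taking the first profitable route in a suitable fixed numbering requires $N^{(1-o(1))N}$ cycles.

*Key words:* Network Flows, Equilibrium Trade, Quadratic Programming, Worst Case Analysis.

## 1. Introduction

When supply and demand are linear in each of $N$ regions, equilibrium trade in one commodity solves a quadratic network program. Glassey [8] proposed to solve it by merging and splitting trees of trading regions, called coalitions. Each cycle of his Algorithm A1 starts from any profitable route and then uses the best route between the two coalitions concerned. His convergence proof counts coalition structures, and so bounds the number of cycles by the Bell number $B_N$, the number of partitions of $N$ objects. The problem itself is strongly polynomial [10], and one might expect such a count to be very wasteful.

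Exponential examples are known for related methods. Zadeh [11] gave networks on which the simplex and successive shortest path methods take $2^{\Omega(N)}$ steps. For unstructured data, De Loera, Haddock and Rademacher [5] gave an exponential example for Wolfe's minimum norm point method. Disser and Mosis [6] recently transferred simplex lower bounds to that method for many rules, including the least index rule. For $n$-state, $k$-action deterministic decision processes, Ashutosh et al. [2] obtained $\Omega(k^{n/2})$ steps for a specially designed variant of policy iteration by building a counter in base $k$. Their digits are stored in parallel arcs, among which A1 would choose the best at once. We borrow the idea of a many-valued counter from them. The idea of letting agents of very different sizes disturb one another comes from the load balancing examples of Even-Dar, Kesselman and Mansour [7]. We know of no published worst case example for A1.

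We prove three results, all for runs that start from no trade and keep every coalition in internal equilibrium.

- The longest run has $(\Theta(N/\ln N))^N$ cycles, and the lower bound holds with Euclidean costs in the plane (Theorem 1).
- For a suitable numbering of the routes of these planar systems, the least index rule takes $(\Omega(N/\ln^2N))^N$ cycles (Theorem 2).
- With all slopes equal to 1 and general metric costs, some runs still have $N^{(1/2-o(1))N}$ cycles (Theorem 3).

The planar systems use slopes and distances between $N^{-O(N)}$ and $N^{O(N)}$. We make no claim about the rule that always takes the most profitable route, or about Algorithm A2 of [8].

## 2. Equilibrium conditions and coalitions

The data are no-trade prices $a_i$, slopes $b_i>0$, and costs $c_{ij}$ obeying the triangle inequality. Write $\beta_i=1/b_i$. Flows $x_{ij}\ge0$ determine net imports, prices and arc profits:

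$$y_i=\sum_j x_{ji}-\sum_j x_{ij},\qquad p_i=a_i-b_iy_i,\qquad g_{ij}=p_j-p_i-c_{ij}.$$

An arc is *active* if $x_{ij}>0$ and *profitable* if $g_{ij}>0$. The flows are in equilibrium when no arc is profitable and all active arcs have zero profit. These are the optimality conditions for maximizing the concave function

$$z=\sum_i\big(a_iy_i-\tfrac12b_iy_i^2\big)-\sum_{i,j}c_{ij}x_{ij}.$$

Adding a constant to all the $a_i$ changes no flow or profit, so we allow negative values.

A *coalition* is a tree of active arcs, possibly a single region. Write $\beta(C)=\sum_{i\in C}\beta_i$.

**Algorithm A1** [8].

*Step 0.* Set $x=0$.

*Step 1.* Choose a profitable arc. If there is none, stop.

*Step 2.* Let $E$ and $I$ be the coalitions of its tail and head. Take a most profitable arc $(e,i)$ from an exporter in $E$ to an importer in $I$; a region without trade counts as both. Raise $x_{ei}$, keeping the profits of the other active arcs at zero. Prices in $E$ then rise at rate $1/\beta(E)$, and prices in $I$ fall at rate $1/\beta(I)$. If an active arc is emptied, delete it and continue with the pieces containing $e$ and $i$. When $g_{ei}=0$, join the two pieces and return to Step 1.

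We shall use an observation from [8]. If $(e,j)$ is active, the triangle inequality gives $g_{ek}\ge g_{jk}$. If $(k,i)$ is active, it gives $g_{ji}\ge g_{jk}$. Hence, to show that a union of coalitions contains no profitable arc, it suffices to examine the arcs from exporters to importers.

Call a run *proper* if, after every cycle, no profitable arc has both ends in one coalition. This is the internal equilibrium property (P1) of [8]. It is taken for granted there, and Step 2 has no meaning when $E=I$. It can, however, fail.

**Example** (four regions). Let $b_i=1$ and $a=(1,15,1,15)$. Let the costs be symmetric, with $c_{14}=c_{23}=8$ and all others 10. Choosing $(1,2)$ and $(3,4)$ gives $p=(3,13,3,13)$. Choosing $(1,4)$ then gives a single coalition with $p=(4,14,2,12)$, inside which $g_{32}=4$.

Our lower bounds do not exploit this gap: all the runs constructed below are proper.

**Lemma 1.** *A proper run has fewer than $B_N$ cycles. Any sequence of cycles, each with $E\ne I$, has length less than $2^N(N+1)^{N-1}$.*

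**Proof.** During Step 2 we have $dz/dx_{ei}=g_{ei}>0$, so every cycle increases $z$. In a proper run the flow inside each coalition is optimal for the problem restricted to that coalition. Thus $z$ is a function of the partition, and no partition recurs. This is the argument of [8].

In any run, the oriented forest of active arcs determines the prices and flows at the end of a cycle. There are at most $(N+1)^{N-1}$ forests, each with at most $2^{N-1}$ orientations. ∎

## 3. A planar system of regions

Fix positive integers $n$ and $k$ such that $r=\lceil n/k\rceil$ satisfies $2r<k$. Put

$$\eta=\frac1{20k},\qquad \varepsilon=\frac{\eta^2}{100}.$$

The system has $n$ regions called *traders* and $6k+2$ pairs of regions called *lanes*, so $N=n+12k+4$. All costs are Euclidean distances.

**Traders.** Trader $j$, for $1\le j\le n$, is a *buyer* if $j$ is odd and a *seller* if $j$ is even. Its *kind* is $\sigma_j=1$ for a buyer and $\sigma_j=-1$ for a seller. Write

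$$j-1=rd_j+\rho_j,\qquad 0\le\rho_j<r,$$

so that $0\le d_j<k$. Define

$$s_j=\varepsilon^{2(n-j)+1},\qquad \beta_j=\varepsilon s_j,\qquad a_j=\sigma_j,\qquad \varphi_j=(10k\sigma_j-d_j)\eta .$$

Thus $s_{j-1}=\varepsilon\beta_j$ and $\beta_n=\varepsilon^2$. Trader $j$ is located at

$$(-2\sigma_j,0)+s_j(\sigma_j\cos\varphi_j,\ \sin\varphi_j).$$

**Lanes.** A lane $m$ has an angle $\theta_m$. Put $\ell_m=2/(1+\cos\theta_m)$. The two regions of the lane are

$$m^\pm=\big(\pm\ell_m,\ 2\tan(\theta_m/2)\big)=(\pm2,0)+\ell_m(\mp\cos\theta_m,\ \sin\theta_m).$$

They lie on two parabolas, and the traders lie close to the foci. Both regions have $\beta=w_m$, and their no-trade prices are $a(m^\pm)=\pm(\ell_m+1)$. A lane is *narrow* if $w_m=1/2$ and *wide* if $w_m=1/(2\beta_1)$.

Each kind $\sigma$ has its own family of lanes:

| Lane | Type | $\theta_m/\eta$ |
|---|---|---|
| $W_t$, $0\le t<k$ | wide | $10k\sigma-8k+2t$ |
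| $W_k$ | wide | $10k\sigma$ |
| $V_u$, $0\le u<2k$ | narrow | $10k\sigma+8k-2u-1$ |

The angles are distinct multiples of $\eta$ in $[-0.9,0.9]$, so $1\le\ell_m\le3/2$. For a given trader, $W_t$ and $V_u$ denote lanes of its own family. The lanes of the other family are *foreign* to it.

The *route* $[j,m]$ is the arc $(m^-,j)$ if $j$ is a buyer and the arc $(j,m^+)$ if $j$ is a seller. Let $v_j(m)$ be $\ell_m$ minus the length of this route. Say that $j$ *prefers* $m'$ to $m$, written $m\prec m'$, if $|\theta_{m'}-\varphi_j|<|\theta_m-\varphi_j|$.

**Lemma 2.** *Trader $j$ prefers every lane of its own family to every foreign lane, and prefers $W_k$ to all other lanes. Moreover*

$$W_0\prec V_{d_j}\prec W_1\prec V_{d_j+1}\prec\dots\prec W_{k-1}\prec V_{d_j+k-1}\prec W_k,$$

*and $V_u\prec W_t$ whenever $u<t+d_j$. Finally $|v_j(m)|\le s_j$, and*

$$m\prec m'\quad\Longrightarrow\quad v_j(m')-v_j(m)\ge25\beta_j.\tag{1}$$

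**Proof.** In units of $\eta$, the angle $\psi=|\theta_m-\varphi_j|$ equals $d_j$ for $W_k$, equals $8k-2t-d_j$ for $W_t$ with $t<k$, and equals $8k-2u-1+d_j$ for $V_u$. For foreign lanes it lies between $11k$ and $29k$. This gives the stated preferences, and shows that $\psi<\pi/2$ always.

The triangle inequality gives $|v_j(m)|\le s_j$. The squared length of $[j,m]$ is $(\ell_m-s_j\cos\psi)^2+s_j^2\sin^2\psi$, so

$$s_j\cos\psi-s_j^2\le v_j(m)\le s_j\cos\psi .$$

On $[0,\pi/2]$, reducing $\psi$ by at least $\eta$ raises its cosine by at least $1-\cos\eta\ge\eta^2/3$. The difference in (1) is therefore at least $s_j(\eta^2/3-\varepsilon)\ge s_j\eta^2/4=25\beta_j$. ∎

An *assignment* places some of the traders on lanes. Its active arcs are all the lane arcs $(m^-,m^+)$, together with the route $[j,m]$ for each trader $j$ placed on $m$. Each lane and its traders form one coalition.

Zero profit on the lane arc means $p(m^\pm)=\pm\ell_m+\pi_m$ for some *level* $\pi_m$. Put

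$$U_j(m)=v_j(m)-\sigma_j\pi_m .$$

A trader on $m$ has price $-\sigma_jU_j(m)$ and trades the amount $\beta_j(1+U_j(m))$. The net imports of the coalition sum to zero, so

$$\pi_m=\frac{\sum_j\sigma_j\beta_j(1+v_j(m))}{2w_m+\sum_j\beta_j},$$

where both sums run over the traders on $m$. Since $\beta_{j-1}=\varepsilon^2\beta_j$, it follows that

$$|\pi_m|\le\beta_1\quad\text{if $m$ is wide or empty},\tag{2}$$

$$\tfrac12\beta_j\le\sigma_j\pi_m\le2\beta_j\quad\text{if $m$ is narrow and $j$ is the largest trader on it}.\tag{3}$$

In particular $|\pi_m|\le2\varepsilon^2$. Thus wide lanes hardly notice their traders, while the level of a narrow lane is set by its largest trader.

**Lemma 3.** *In an assignment all the active flows are positive, and no profitable arc lies inside a coalition. The profit of $[j,m']$ is $U_j(m')-U_j(m)$ if $j$ is on $m$, and $1+U_j(m')$ if $j$ is unplaced. No arc $(m^-,m'^+)$, and no arc from a seller to a buyer, is profitable. If all traders are placed and no route is profitable, the assignment is an equilibrium.*

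**Proof.** For positivity we need only $|\pi_m|\le4\varepsilon^2$. Each placed trader then trades an amount in $(0,2\beta_j)$, and each lane arc carries at least $w_m(1+\pi_m)-2\sum_j\beta_j>0$. The formulas for the profits follow by substitution.

For $m\ne m'$ the ordinates of $m^-$ and $m'^+$ differ by at least $\eta$. Their distance therefore exceeds $\ell_m+\ell_{m'}$ by at least

$$\sqrt{9+\eta^2}-3\ge\eta^2/7>|\pi_m-\pi_{m'}|,$$

so the arc between them is not profitable. A seller and a buyer are more than 3 apart, and their prices lie in $[-1,1]$.

We have now examined every arc from an exporter to an importer within a coalition, and every such arc in the system when all traders are placed. The remaining assertions follow from the observation in Section 2. ∎

Step 2 need not use the arc chosen in Step 1, and we must control this. When $j$ is on $m$, the *rivals* of $[j,m']$ are:

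- the routes $[i,m']$ of the other traders of kind $\sigma_j$ on $m$;
- the routes $[i,m]$ of the traders of kind $-\sigma_j$ on $m'$.

**Lemma 4.** *Suppose Step 1 chooses $[j,m']$ in an assignment, and one of the following holds.*

(a) *Trader $j$ is on $m$, and the profit of $[j,m']$ exceeds both $4\beta_j$ and the profit of every rival.*

(b) *Trader $j$ is unplaced, and $m'$ holds no trader of the other kind.*

*Then Step 2 uses the same arc. It ends in the assignment in which $j$ is on $m'$ and no other trader has moved.*

**Proof.** Let $j$ be a buyer; the case of a seller is the mirror image. By Lemma 3, the only profitable arcs from exporters in $E$ to importers in $I$ are $[j,m']$ and possibly its rivals. So Step 2 uses $[j,m']$.

Let $\xi$ be the flow on this arc, and follow Step 2 for as long as no arc other than $[j,m]$ has been emptied. The price at $j$ is at least the delivered price from $m'$. That price starts above $-1$ and rises. Hence

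$$\xi\le y_j=\beta_j(1-p_j)\le2\beta_j.$$

A coalition containing a lane has total $\beta$ at least 1, so each level moves by at most $\xi\le2\varepsilon^2$. All levels therefore stay within $4\varepsilon^2$ of zero. As in Lemma 3, every active flow other than that on $[j,m]$ stays positive.

In case (a), the profit falls by at most $2\xi\le4\beta_j$ while $[j,m]$ is active. So $[j,m]$ is emptied before the profit vanishes. From then on, and from the outset in case (b), $I=\{j\}$. The flow rises until the profit is zero, and $j$ joins $m'$. ∎

## 4. A counting procedure

The positions of the traders on the wide lanes will serve as the digits of a counter. To advance its digit, a trader passes through a narrow lane. There it shifts the level enough to attract the smaller traders of the other kind. When it leaves, they are stranded on a foreign lane and must begin again.

**Procedure C.**

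*Step C0.* Choose each lane arc in turn. Each has profit 2 and joins two single regions. Then place $j=n,n-1,\dots,1$ on $W_{\rho_j}$, using Lemma 4(b).

*Step C1.* Every trader $j$ is now on a wide lane $W_{t_j}$ of its own family. If all $t_j=k$, stop. Otherwise let $j$ be least with $t_j<k$. Put

$$t=t_j,\qquad V=V_{t+d_j},\qquad K=\{j-1,j-3,\dots\}\cap\{1,\dots,n\},$$

and choose $t'$ with $t<t'\le k$.

*Step C2.* Move $j$ to $V$.

*Step C3.* Move the members of $K$ to $V$, in increasing order.

*Step C4.* Move $j$ to $W_{t'}$.

*Step C5.* Move each $i\in K$ to its own $W_{\rho_i}$, in decreasing order. Go to Step C1.

We call Steps C1–C5 a *round of $j$*. The choice of $t'$ will be made so that, at the start of each round of $j$,

$$\text{no trader } J>j \text{ with } d_J=d_j \text{ is on the same lane as } j.\tag{4}$$

**Lemma 5.** *If (4) holds, every move in the round is a cycle of A1 in which Step 2 uses the arc chosen in Step 1.*

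**Proof.** We check Lemma 4(a), using (1)–(3).

*Step C2.* The lane $V$ is empty, and the profit is at least $25\beta_j-\beta_1$. Every trader smaller than $j$ is on its last wide lane. So any other trader $J$ on $W_t$ has $J>j$, and by (4) it has $d_J>d_j$. By Lemma 2, $J$ prefers $W_t$ to $V_{t+d_j}$. Its rival route has profit at most $-25\beta_J+\beta_1<0$.

*Step C3.* Suppose $K$ is nonempty, and let $W$ be the last wide lane of its family. Throughout this step $j$ is the largest trader on $V$, so

$$\Delta=\sigma_j(\pi_V-\pi_W)\ge\tfrac12\beta_j-\beta_1\ge\tfrac13\beta_j .$$

For any trader $i$ on $W$, the profit of $[i,V]$ is $\Delta-L_i$, where

$$25\beta_i\le L_i=v_i(W)-v_i(V)\le2s_i=2\varepsilon\beta_{i+1},$$

with $\beta_{n+1}$ read as 1. Thus $L_i$ increases strictly with $i$, and the smallest trader on $W$ has the largest profit. This trader is the next member of $K$. Its profit is at least $\beta_j/3-2\varepsilon\beta_j>4\beta_i$. The only rival of the other kind is $[j,W]$. Since $W$ is foreign to $j$, that route has profit at most $-25\beta_j+3\beta_j<0$.

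*Step C4.* Since $V\prec W_{t'}$, the profit is at least $22\beta_j$. There are no rivals.

*Step C5.* The trader $i$ being moved is the largest on $V$, and $V$ is foreign to it. Its profit is therefore at least $22\beta_i$. A rival belongs to a smaller trader $i'$ on $V$, and has profit at most $2s_{i'}+3\beta_i\le4\beta_i$. ∎

**Lemma 6.** *Suppose that (4) always holds, and that every trader $j$ needs at least $M$ of its own rounds to get from $W_{\rho_j}$ to $W_k$. Then Procedure C is a proper run of A1 that reaches equilibrium and has at least $M^n$ cycles.*

**Proof.** By Lemmas 3 and 5 the procedure is a proper run. Each round increases $(t_n,\dots,t_1)$ lexicographically, so the procedure stops. At that point every trader is on the lane it prefers most. By (1) and (2) no route is profitable, and Lemma 3 shows that we have an equilibrium.

Let $R_j$ be the number of rounds of $j$. Clearly $R_n\ge M$. Each round of $j\ge2$ returns $j-1$ to $W_{\rho_{j-1}}$. Trader $j-1$ must then reach $W_k$ before a larger trader has a round or the procedure stops. Hence $R_{j-1}\ge MR_j$, and $R_1\ge M^n$. ∎

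For large $N$ we now take

$$k=\Big\lfloor\frac N{12\ln N}\Big\rfloor,\qquad n=N-12k-4.\tag{5}$$

Then $r=(12+o(1))\ln N$.

**Theorem 1.** *Let $T(N)$ be the greatest number of cycles in a proper run of A1 on $N$ regions. Then*

$$\left(\frac{(1-o(1))\,N}{12e\ln N}\right)^{N}\le T(N)<B_N=\left(\frac{(1+o(1))\,N}{e\ln N}\right)^{N}.$$

*The lower bound is attained by a run that reaches equilibrium, on a system whose costs are Euclidean distances in the plane.*

**Proof.** The upper bound is Lemma 1, together with the classical estimate $\ln B_N=N(\ln N-\ln\ln N-1+o(1))$ [4, Chapter 6].

For the lower bound, let $t'$ be the least index with $t<t'<k$ and $t'\ge r$ such that $W_{t'}$ holds no trader $J>j$ with $d_J=d_j$. If there is no such index, let $t'=k$.

We verify (4). If $t_j\ge r$, then $j$ reached its lane in its own last round, and no larger trader has moved since. So (4) follows from the choice of $t'$. If $t_j<r$, every trader $J$ on that lane has $\rho_J=t_j=\rho_j$. Then $d_J=d_j$ would force $J=j$.

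At most $r-1$ other traders share the value $d_j$. So $j$ skips at most $r-1$ of the lanes $W_r,\dots,W_{k-1}$, and Lemma 6 applies with $M=k-2r$. By (5),

$$n\ln(k-2r)=N\ln k-(12k+4)\ln k-o(N)=N\ln\frac N{12\ln N}-N+o(N).\qquad∎$$

The choice of $t'$ just made depends on the positions of other traders. At the price of a factor $(O(\ln N))^N$, the whole run can instead be produced by the simplest implementation of Step 1. The *least index rule*, familiar from Bland [3], numbers the arcs once and always chooses the first profitable one.

**Theorem 2.** *The arcs of the planar system with parameters (5) can be numbered so that A1 with the least index rule makes a proper run of at least*

$$\left(\frac{(1-o(1))\,N}{144\,e\ln^2N}\right)^N=N^{(1-o(1))N}$$

*cycles. In every cycle, Step 2 uses the arc chosen in Step 1.*

**Proof.** Take $t'=\min(t+r,k)$. A trader $J$ on $W_t$ with $t<k$ then has $\rho_J\equiv t\pmod r$, so (4) holds. Lemma 6 applies with $M=\lfloor k/r\rfloor=(1+o(1))N/(144\ln^2N)$. Since $(N-n)\ln M=N+o(N)$, the number $M^n$ has the stated size.

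It remains to number the arcs so that the rule follows Procedure C. List them in this order:

1. The lane arcs.
2. The *home routes* $[j,W_{\rho_j}]$, for $j=n,n-1,\dots,1$.
3. One block for each $j=1,2,\dots,n$. Block $j$ begins with the routes from $j$ to the lanes it enters in its own rounds, in the order of entry:
$$V_{\rho_j+d_j},\ W_{\rho_j+r},\ V_{\rho_j+r+d_j},\ \dots,\ W_k.$$
It ends with the routes from $j$ to the foreign narrow lanes.
4. All other arcs.

The rule carries out Step C0, and the lane arcs have zero profit thereafter. From (1)–(3) we have the following fact.

(F) If a trader is on a wide lane, or is the largest trader on a narrow lane, then its route to any less preferred lane that is wide or empty is not profitable.

In particular, the home route of a trader on a wide lane of its own family is never profitable. We check that each move of a round of $j$ uses the first profitable arc.

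*Step C2.* All narrow lanes are empty. By (F), no home route is profitable, and no trader smaller than $j$ has a profitable route. The first part of block $j$ is in increasing order of preference. So its first profitable route is the one after the present lane of $j$, namely $[j,V]$.

*Steps C3 and C4.* By (F), the home routes of $j$ and of the larger traders are not profitable. There are three sorts of trader $i<j$.

- If $\sigma_i=\sigma_j$, then $i$ is on $W_k$ and has no profitable route. For the lane $V$ this follows from (1), (2) and $\sigma_i\pi_V>0$. For the other lanes it follows from (F).
- If $i\in K$ is already on $V$, it has no profitable route, because for every lane $m\ne V$
$$U_i(V)\ge\tfrac12\beta_j-s_i>s_i+\beta_1\ge U_i(m).$$
- If $i\in K$ is still on its last wide lane, then by (F) its only profitable route is $[i,V]$. This route is in block $i$.

The rule therefore moves the members of $K$ to $V$ in increasing order. After that, by (F), the first profitable arc is the route following $[j,V]$ in block $j$. This is $[j,W_{t'}]$.

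*Step C5.* Let $i$ be the largest trader on $V$. All larger traders are on wide lanes of their own families. Hence the home route of $i$ is the first profitable arc. ∎

By Lemma 1, the exponent in $N^{(1-o(1))N}$ cannot be improved, even for runs that are not proper.

Theorem 2 also has a consequence outside the trade model. If the search for a best arc is omitted from Step 2, a cycle of A1 is an iteration of the dual method of Goldfarb and Idnani [9], applied to

$$\text{minimize }\ \tfrac12\sum_i\beta_i(\lambda_i-a_i)^2\quad\text{subject to }\ \lambda_j-\lambda_i\le c_{ij}.$$

In Theorem 2 the search never changes the arc. So that method, when it adds the first violated constraint, can take $N^{(1-o(1))N}$ iterations on a problem with $N$ variables, a diagonal Hessian and only difference constraints.

## 5. An alternative example

The slopes in Section 3 are very unequal. We now show that superexponential runs occur without this feature. In the next example A1 reduces to the satisfaction of blocking pairs in a correlated matching market, a process studied by Ackermann et al. [1].

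Let $N=4\nu$ and let all $b_i=1$. There are importers $j=1,\dots,2\nu$ and two families of $\nu$ exporters. One family belongs to the odd importers and the other to the even ones. Importer $j$ gives the ranks $1,\dots,\nu$ to the exporters of its own family, and the ranks $\nu+1,\dots,2\nu$ to the others.

Give the pair $(m,j)$ the *weight*

$$u_{mj}=4^{\,2\nu(j-1)+\operatorname{rank}_j(m)},$$

and let $H$ be the largest weight. Put $a=1$ at exporters and $a=1+3H$ at importers. Put $c_{mj}=c_{jm}=3H-u_{mj}$, and give all other pairs of regions the cost $3H$. These costs lie in $[2H,3H]$, so they form a metric.

**Lemma 7.** *On this system every run of A1 is proper, and after each cycle the active arcs form a matching. An arc is profitable exactly when it is an inactive pair $(m,j)$ heavier than the active pairs at $m$ and at $j$. Choosing it makes it active and removes those pairs.*

**Proof.** We use induction on the number of cycles. An active pair of weight $u$ ships $u/2$ and has prices $1+u/2$ and $1+3H-u/2$. So only arcs from exporters to importers can be profitable.

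Let an inactive pair $(m,j)$ have weight $u$. Let $u'$ and $u''$ be the weights of the active pairs at its ends, with 0 for an absent pair. Its profit is $u-u'/2-u''/2$. Distinct weights differ by a factor of at least 4, so this profit is positive exactly when $u',u''\le u/4$.

In that case $(m,j)$ is the only profitable arc from $E$ to $I$. As its flow $\xi$ rises, the old pairs are emptied at $\xi=u'$ and $\xi=u''$. For $\xi\le u/4$ its profit is at least $3u/4-2\xi>0$. Hence the old pairs are removed before the cycle ends. ∎

**Theorem 3.** *For $N=4\nu$ there is a system with all slopes equal to 1 and symmetric metric costs on which A1 has a proper run of at least $(\nu!)^2=N^{(1/2-o(1))N}$ cycles.*

**Proof.** We define a sequence of cycles $S(j,\tau)$ by induction on $j$. It starts from any matching in which:

- the importers $1,\dots,j$ are unmatched;
- each larger importer is unmatched or matched within its own family;
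- $\tau$ is an unmatched exporter outside the family of $j$.

Its net effect will be to add the pair $(\tau,j)$.

Take in increasing rank the exporters $m$ of the family of $j$ that are not held by larger importers. For each of them perform $S(j-1,m)$, if $j>1$, and then choose $(m,j)$. Finally choose $(\tau,j)$.

The pair $(m,j)$ is heavier than $(m,j-1)$ and than the previous pair of $j$. By Lemma 7 it may be chosen, and it leaves $1,\dots,j-1$ unmatched. Thus the starting conditions hold for the next call. At the end $\tau$ is unmatched and outranks the whole family of $j$, so $(\tau,j)$ may be chosen too.

At most $\lfloor(2\nu-j)/2\rfloor$ larger importers hold exporters of the family of $j$. So at least $\lceil j/2\rceil$ exporters $m$ are taken. Started from no trade, $S(2\nu,\tau)$ therefore has at least

$$\prod_{j=1}^{2\nu}\lceil j/2\rceil=(\nu!)^2$$

cycles. By Lemmas 1 and 7, any continuation is proper and ends in equilibrium. ∎

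The counting argument of [8] thus gives the true worst case of proper runs of A1, up to a constant factor in the base of the $N$th power. A substantially better guarantee must restrict either the data or the choice in Step 1. Restricting the costs to planar distances does not help, and neither does fixing an arbitrary order of search. We do not know the best constant in Theorem 1, or whether the second logarithm in Theorem 2 can be removed.
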